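# Dimension-Free Approximation Schemes for Chamfer Distance Under Translation

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A,B\subset\mathbb R^d$ have $m$ and $n$ points. The Chamfer distance under translation, $\operatorname{CDuT}(A,B)$, is the smallest total distance from the points of a translate of $A$ to their nearest neighbors in $B$. Halevi, Zhang and Zhang gave a $(1+\varepsilon)$-approximation in every $\ell_p$ metric in time $\mathcal O(mn^2\varepsilon^{-(d+1)})$. We remove the exponential dependence on $d$ for every finite $p$. Our algorithm takes time $dm\,(2n/\varepsilon)^{\mathcal O(\varepsilon^{-\theta(p)})}$, where $\theta(1)=2$ and $\theta(p)=\max\{1,p-1\}$ for $p>1$. Under the Satisfiability Hypothesis (Weak ETH), the power $\theta(p)$ is optimal. For $p=\infty$, it is NP-hard to beat the known factor $2$. In the Euclidean metric we also improve the earlier bound in each fixed dimension, to $\mathcal O(mn^2\varepsilon^{-(d/2+1)}\log\frac2\varepsilon)$, and we lower the factor achievable in near-quadratic time from $2+\varepsilon$ to $\sqrt2+\varepsilon$.

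## 1 Introduction

Fix an $\ell_p$ norm and finite sets $A,B\subset\mathbb R^d$ with $|A|=m$ and $|B|=n$. Write
$$\operatorname{CD}(A,B)=\sum_{a\in A}\min_{b\in B}\|a-b\|,\qquad \operatorname{CDuT}(A,B)=\min_{t\in\mathbb R^d}\operatorname{CD}(A+t,B).$$

Halevi, Zhang and Zhang [14] introduced $\operatorname{CDuT}$ to compare point sets whose absolute position carries no information. Their $(1+\varepsilon)$-approximation searches a fine net around sampled differences $b-a$, and takes time $\mathcal O(mn^2\varepsilon^{-(d+1)})$. Even for constant $\varepsilon$, this is superpolynomial once $d=\omega(\log n)$. In that range, which is the natural one for learned representations, their best polynomial-time guarantee is a factor of $2$.

We replace the net by centers of a few differences $b-a$. The number of differences needed depends on $p$ and $\varepsilon$ but not on $d$, and we determine how fast it must grow.

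### 1.1 Our Results

Define
$$\theta(p)=\begin{cases}2,&p=1,\\ 1,&1<p\le2,\\ p-1,&2<p<\infty.\end{cases}$$

(a) For every fixed $1\le p<\infty$, we compute a $(1+\varepsilon)$-approximation in time $dm\,(2n/\varepsilon)^{\mathcal O(\varepsilon^{-\theta(p)})}$ (Theorem 3.4).

(b) For $p=2$ and every fixed $k\geq 1$, we compute a $(\sqrt{1+1/k}+\varepsilon)$-approximation in time $\tilde{\mathcal O}(dn^k(m+n)\varepsilon^{-(k+3)})$ (Corollary 3.5).

(c) For $p=2$, we give a trade-off between the number of differences and the size of the net. In fixed dimension it yields time $\mathcal O(mn^2\varepsilon^{-(d/2+1)}\log\frac2\varepsilon)$ (Theorem 3.6).

(d) Under the Satisfiability Hypothesis, the power $\theta(p)$ in (a) cannot be lowered (Theorem 4.2). For $p=\infty$, every constant factor below $2$ is NP-hard (Theorem 4.6).

## 2 Related Work

The closest work is [14], and we know of no later published improvement of its approximation bounds. We keep its idea of sampling points of $A$ and trying all partners in $B$. Bakshi et al. [2] approximate the Chamfer distance at a single translation in near-linear time. Bringmann et al. [6] study Earth Mover's Distance under translation. Our way of combining gadgets comes from [6, 14]. The $(n/\varepsilon)^{o(d)}$ lower bounds in those papers use very small $\varepsilon$ and do not exclude a polynomial-time approximation scheme. Jubran et al. [16] give approximation schemes for the related sets-clustering problem in fixed dimension.

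Enumerating small samples is a familiar technique. Inaba, Katoh and Imai [15] used sample means for squared Euclidean distances, and Bădoiu, Har-Peled and Indyk [1] used sampling for Euclidean medians. Recent work on uniform samples for the geometric median includes [8]. Li, Ma and Wang [17] used majorities of samples for Consensus Patterns, a string analogue of our case $p=1$. Brejová et al. [5] sharpened their analysis, and Boucher, Lo and Lokshtanov [3] ruled out an efficient scheme for that problem unless FPT = W[1]. For $p\in\{1,2\}$, the existence of some dimension-free scheme can be derived from these ideas. Our contribution is the right exponent for every $p$, together with the lower bounds. The analysis uses Weiszfeld-type weights [21] and a leave-one-out argument of the kind used in learning theory [4].

Refutations of ETH were announced in 2026, so we do not assume it. We use the weaker Satisfiability Hypothesis of Stearns and Hunt [20], which Brunner et al. [7] show to be equivalent to Weak ETH. Karthik and Minzer [11] prove lower bounds for Euclidean clustering under the same assumption.

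## 3 Algorithms and Analyses

### 3.1 Notation

Throughout, $0<\varepsilon\le1$ and $1/p+1/q=1$. Hidden constants may depend on $p$. Running times are for the real RAM with unit-cost powers. Each algorithm returns a translation and its exact cost, so the returned value is never below the optimum.

Let $A=\{a_1,\dots,a_m\}$, let $t^*$ be an optimal translation, and let $\mathrm{OPT}=\operatorname{CDuT}(A,B)$. Choose a nearest neighbor $b_i^*\in B$ of $a_i+t^*$, and put $x_i=b_i^*-a_i$. Then
$$\operatorname{CD}(A+t,B)\le\sum_i\|x_i-t\|\quad\text{for all }t,\text{ with equality at }t=t^*.\tag{1}$$

The *center* $\operatorname{cen}(y_1,\dots,y_k)$ is the minimizer of $\sum_j\|y_j-t\|^p$ over $t$. It can be found one coordinate at a time. For $p=2$ it is the mean. For $p=1$ we take $k$ odd, and it is the coordinatewise median.

### 3.2 Preliminaries for the Approximation Algorithms

Define
$$\eta_p(k)=\begin{cases}8/\sqrt k,&p=1,\ k\text{ odd},\\ 12/((p-1)k),&1<p<2,\ k\ge4/(p-1),\\ \sqrt{1+1/k}-1,&p=2,\\ 2k^{-1/(p-1)},&p>2.\end{cases}$$
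We use only values of $k$ for which this is defined. In all cases $\eta_p(k)=\mathcal O(k^{-1/\theta(p)})$.

**Lemma 3.1 (Center of a sample).** *Let $X,X_1,\dots,X_k$ be independent, identically distributed, finitely supported random vectors, and let $Z=\operatorname{cen}(X_1,\dots,X_k)$. For every $t\in\mathbb R^d$,*
$$\mathbb E\|X-Z\|^p\le(1+\eta_p(k))^p\,\mathbb E\|X-t\|^p.$$

The idea is that deleting one of $k+1$ points moves their center very little. The full proof is in Appendix A.

Lemma 3.1 concerns $p$-th powers of distances, whereas (1) is a sum of distances. The next lemma converts one into the other by a change of measure that is not too far from uniform.

**Lemma 3.2 (Reweighting).** *Suppose $\mathrm{OPT}>0$ and $0<\delta\le1$. Put*
$$r=\frac{\mathrm{OPT}}m,\qquad s_i=\|x_i-t^*\|+\delta r,\qquad w_i=s_i^{1-p},$$
$$S=\sum_is_i=(1+\delta)\mathrm{OPT},\qquad W=\sum_iw_i,\qquad \rho=(S/W)^{1/p}.$$
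*Let $X=x_I$, where $\Pr[I=i]=w_i/W$. Then:*

1. *$\operatorname{CD}(A+t,B)\le (S/\rho)\,(\mathbb E\|X-t\|^p)^{1/p}$ for every $t$.*
2. *$\mathbb E\|X-t^*\|^p\le\rho^p$.*
3. *$((1+\delta)r)^{1-p}\le W/m\le(\delta r)^{1-p}$, and $w_i/W\le K/m$ for $K=(2/\delta)^{p-1}$.*

*Proof.* For $p>1$, Hölder's inequality gives
$$\sum_i\|x_i-t\|=\sum_i\frac{\|x_i-t\|}{s_i^{1/q}}\,s_i^{1/q}\le\Big(\sum_iw_i\|x_i-t\|^p\Big)^{1/p}S^{1/q}.$$
With (1), this is part 1. For $p=1$, part 1 is (1) itself.

Part 2 follows from $w_i\|x_i-t^*\|^p\le s_i$.

For part 3, note that $w_i\le(\delta r)^{1-p}$. Convexity of $s\mapsto s^{1-p}$ gives $W/m\ge(S/m)^{1-p}=((1+\delta)r)^{1-p}$. Dividing these bounds gives the last claim. ∎

### 3.3 Algorithm 1: Sampled-Center $(1+\varepsilon)$-Approximation in Any Dimension

The weights $w_i$ depend on $t^*$, so the algorithm cannot compute them. It draws a longer uniform sample and tries all of its subsequences of length $k$.

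> **SampledCenters$(k,\delta)$**
>
> 1. Set $K=(2/\delta)^{p-1}$ and $L=\lceil10Kk\rceil$.
> 2. Draw $i_1,\dots,i_L\in[m]$ independently and uniformly.
> 3. For all $1\le j_1<\dots<j_k\le L$ and all $(b_1,\dots,b_k)\in B^k$, add $\operatorname{cen}(b_1-a_{i_{j_1}},\dots,b_k-a_{i_{j_k}})$ to a list $T$.
> 4. Return a $t\in T$ that minimizes $\operatorname{CD}(A+t,B)$.

If $\mathrm{OPT}=0$, every $x_i$ equals $t^*$, so $t^*\in T$. From now on we assume $\mathrm{OPT}>0$.

**Lemma 3.3 (A good candidate).** *We have $|T|\le(30Kn)^k$. There is an event $\mathcal E$ of probability at least $0.9$, conditioned on which $T$ contains the center $Z$ of $k$ independent copies of the vector $X$ of Lemma 3.2. Moreover,*
$$\mathbb E[\operatorname{CD}(A+Z,B)\mid\mathcal E]\le(1+\eta_p(k))(1+\delta)\,\mathrm{OPT}.\tag{2}$$

*Proof.* Since $L\le11Kk$, we have $\binom Lk\le(eL/k)^k\le(30K)^k$. This bounds $|T|$.

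For the analysis only, mark draw $j$ with probability $mw_{i_j}/(KW)$, which is at most $1$ by Lemma 3.2(3). Each draw is then marked with probability $1/K$. Given the set of marked positions, the marked indices are independent copies of $I$.

Let $\mathcal E$ be the event that at least $k$ draws are marked. In an infinite sequence of draws, the expected position of the $k$-th mark is $Kk$. Markov's inequality therefore gives $\Pr[\mathcal E]\ge0.9$. On $\mathcal E$, step 3 tries the first $k$ marked draws together with their partners $b_i^*$. This produces $Z$.

Finally, take $X$ independent of $Z$. Lemma 3.2(1) and Jensen's inequality bound the left side of (2) by $(S/\rho)(\mathbb E\|X-Z\|^p)^{1/p}$. By Lemma 3.1 with $t=t^*$ and Lemma 3.2(2), this is at most $(1+\eta_p(k))S$. ∎

**Theorem 3.4 (Dimension-free approximation scheme).** *Fix $1\le p<\infty$. In time*
$$dm\,(2n/\varepsilon)^{\mathcal O(\varepsilon^{-\theta(p)})}$$
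*one can find a translation $\hat t$ such that, with probability at least $0.9$,*
$$\operatorname{CDuT}(A,B)\le\operatorname{CD}(A+\hat t,B)\le(1+\varepsilon)\operatorname{CDuT}(A,B).$$

*Proof.* Take $\delta=\varepsilon/12$ and the least $k$ with $\eta_p(k)\le\varepsilon/12$. Then $k=\mathcal O(\varepsilon^{-\theta(p)})$, and the right side of (2) is at most $(1+\varepsilon/4)\mathrm{OPT}$.

Apply Markov's inequality to the nonnegative variable $\operatorname{CD}(A+Z,B)-\mathrm{OPT}$. With probability at least $0.9\cdot\frac23=0.6$, the list contains $Z$ and its cost is at most $(1+3\varepsilon/4)\mathrm{OPT}$.

For $p\notin\{1,2\}$, we compute each coordinate of a center by $\lceil\log_2(8km/\varepsilon)\rceil$ bisection steps on the sign of the derivative. We start from the interval spanned by the $k$ input values. The inputs that define $Z$ are all within distance $\mathrm{OPT}$ of $t^*$, so the vector of initial interval lengths has norm at most $2k\,\mathrm{OPT}$. The computed point is therefore within $\varepsilon\,\mathrm{OPT}/(4m)$ of $Z$. Since $t\mapsto\operatorname{CD}(A+t,B)$ is $m$-Lipschitz, this adds at most $\varepsilon\,\mathrm{OPT}/4$ to the cost.

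The best of three runs fails with probability at most $0.4^3<0.1$. Each of the at most $(30Kn)^k$ candidates takes time $\mathcal O(dmn+dk\log(2km/\varepsilon))$, which gives the stated bound. ∎

In the Euclidean metric, very small values of $k$ already improve on the factor $2+\varepsilon$ of [14].

**Corollary 3.5.** *Let $p=2$ and fix $k\ge1$. With probability at least $0.9$, a $(\sqrt{1+1/k}+\varepsilon)$-approximation can be found in time $\tilde{\mathcal O}(dn^k(m+n)\varepsilon^{-(k+3)})$.*

*Proof.* Put $\lambda=\sqrt{1+1/k}$ and $\delta=\varepsilon/16$. The right side of (2) is at most $(\lambda+\varepsilon/8)\mathrm{OPT}$. By Markov's inequality, one list contains a translation of cost at most $(\lambda+\varepsilon/2)\mathrm{OPT}$ with probability $\Omega(\varepsilon)$. The union of $\mathcal O(1/\varepsilon)$ independent lists contains one with probability at least $0.95$, and has size $\mathcal O(n^k\varepsilon^{-(k+1)})$.

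By [2, Theorem 2.1], the Euclidean Chamfer distance between sets of at most $N$ points can be estimated within a factor $1\pm\varepsilon$, with probability $0.99$, in time $\mathcal O(dN\log N/\varepsilon^2)$. Take medians of logarithmically many runs, so that with probability at least $0.95$ every candidate is estimated within $1\pm\varepsilon/20$. The candidate with the least estimate then costs at most $(1+\varepsilon/9)(\lambda+\varepsilon/2)\mathrm{OPT}\le(\lambda+\varepsilon)\mathrm{OPT}$. We evaluate it exactly in time $\mathcal O(dmn)$. ∎

### 3.4 Algorithm 2: Smaller Local Nets in the Euclidean Metric

When $d$ is small, it pays to use a small $k$ and finish with a net. The reweighted objective is quadratic, so a net of relative precision $\sqrt\varepsilon$ suffices, in place of the precision $\varepsilon$ used in [14].

> **CentersWithNets$(k,\varepsilon)$**
>
> 1. Run SampledCenters$(k,\varepsilon/4)$. Let $T$ be its list and $u$ the least cost found. If $u=0$, return that translation.
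> 2. For each $z\in T$ and each $R=2^{1-j}u/m$ with $0\le j\le\lceil\log_2(12/\sqrt\varepsilon)\rceil$, list the points of the grid $z+R\sqrt{\varepsilon/d}\;\mathbb Z^d$ that lie within distance $2R/\sqrt k+R\sqrt\varepsilon/2$ of $z$.
> 3. Return the listed point of least cost.

**Theorem 3.6 (Euclidean trade-off).** *Let $p=2$, and let $k$ be an integer with $1\le k\le1/\varepsilon$. With probability at least $0.9$, a $(1+\varepsilon)$-approximation can be found in time*
$$\mathcal O\!\left(dmn\Big(\frac{240n}{\varepsilon}\Big)^k\Big(\frac{13}{\sqrt{k\varepsilon}}\Big)^d\log\frac2\varepsilon\right).$$
*For $k=1$ and fixed $d$, this is $\mathcal O(mn^2\varepsilon^{-(d/2+1)}\log\frac2\varepsilon)$.*

*Proof.* Use Lemma 3.2 with $\delta=\varepsilon/4$. Let $\bar x=\mathbb EX$ and $V=\mathbb E\|X-\bar x\|^2$. Then $V\le\rho^2$ and $\mathbb E\|X-t\|^2=V+\|t-\bar x\|^2$, so
$$\operatorname{CD}(A+t,B)\le S\sqrt{1+\|t-\bar x\|^2/\rho^2}.\tag{3}$$

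Given $\mathcal E$, we have $\mathbb E\|Z-\bar x\|^2=V/k$. Thus, with probability at least $0.9\cdot\frac34$, the list contains a point $Z$ with $\|Z-\bar x\|\le2\rho/\sqrt k$. Assume that this happens.

By (3), $\mathrm{OPT}\le u\le\sqrt5\,S\le3\,\mathrm{OPT}$. Lemma 3.2(3) gives $\sqrt\delta\,r\le\rho\le2r$, and hence $\sqrt\varepsilon\,u/(6m)\le\rho\le2u/m$. Some $R$ in step 2 therefore satisfies $\rho\le R\le2\rho$.

For this $R$ and $z=Z$, the grid point nearest to $\bar x$ is within $R\sqrt\varepsilon/2\le\rho\sqrt\varepsilon$ of $\bar x$, and it is listed. By (3), its cost is at most $(1+\varepsilon/4)\sqrt{1+\varepsilon}\,\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. Three runs raise the success probability above $0.9$.

It remains to count grid points. For given $z$ and $R$, the grid cubes centered at the listed points lie in a ball of radius $2R/\sqrt k+R\sqrt\varepsilon\le3R/\sqrt k$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. So at most $(3\sqrt{2\pi e}/\sqrt{k\varepsilon})^d\le(13/\sqrt{k\varepsilon})^d$ points are listed. They can be generated coordinate by coordinate in time $\mathcal O(d)$ each, and evaluated in time $\mathcal O(dmn)$ each. Finally, $|T|\le(240n/\varepsilon)^k$ by Lemma 3.3. ∎

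## 4 Fine-Grained Complexity

In this section $p$ is a fixed rational number or $\infty$. The hard instances have integer coordinates, and the lower bounds hold even if only the value must be approximated.

**Hypothesis 4.1 (Satisfiability Hypothesis, randomized form).** *For no $\beta>0$ can a bounded-error randomized algorithm decide 3SAT on formulas with $N$ clauses in time $2^{\mathcal O(N^{1-\beta})}$.*

Our reductions are deterministic, so the deterministic form suffices to rule out deterministic algorithms.

**Theorem 4.2 (Optimality of $\theta(p)$).** *Assume Hypothesis 4.1. Fix $1\le p<\infty$, $0<\beta<1$ and $C\ge1$. No bounded-error algorithm computes a $(1+\varepsilon)$-approximation of $\operatorname{CDuT}(A,B)$ in $\ell_p$, for all $\varepsilon$, in time*
$$2^{\mathcal O(\varepsilon^{-C})}\,(dmn)^{\mathcal O(\varepsilon^{\beta-\theta(p)})}.$$

We use Dinur's quasilinear PCP theorem [10], which builds on [9], followed by the linear-size occurrence reduction of Papadimitriou and Yannakakis [19]. These give constants $\gamma_0>0$ and $D$ and a polynomial-time map with the following properties:

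- A 3CNF formula with $N$ clauses is mapped to a 3CNF formula $\Phi$ with $M$ clauses, where $N\le M\le N(\log N)^{\mathcal O(1)}$.
- Each variable occurs at most $D$ times in $\Phi$.
- If the input is satisfiable, so is $\Phi$. We call this the *yes case*.
- Otherwise every assignment violates at least $\gamma_0M$ clauses of $\Phi$. We call this the *no case*.

We assume that $M$ is large.

For finite nonempty sets $P_1,\dots,P_m$, let
$$\operatorname{med}(P)=\min_t\sum_i\min_{x\in P_i}\|x-t\|.$$
The following lemma is a form of the gadget combination in [6, 14].

**Lemma 4.3 (Combining gadgets).** *Given $P_1,\dots,P_m\subset\mathbb Z^{d-1}$, one can construct in polynomial time sets $A,B\subset\mathbb Z^d$ with $|A|=m$, $|B|=\sum_i|P_i|$ and $\operatorname{CDuT}(A,B)=\operatorname{med}(P)$.*

*Proof.* Take an integer $U>2\sum_i\max_{x\in P_i}\|x\|_1$, so that $U/2>\operatorname{med}(P)$. Let $a_i=(iU,0)$ and $B=\bigcup_i\{iU\}\times P_i$. Translations of the form $(0,t')$ show that $\operatorname{CDuT}(A,B)\le\operatorname{med}(P)$.

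Now let $t=(t_0,t')$ be arbitrary. If $|t_0|\ge U/2$, then $a_1+t$ or $a_m+t$ is at distance at least $U/2$ from $B$. Otherwise, $a_i+t$ is at distance more than $U/2$ from every block except $\{iU\}\times P_i$. Its distance to that block is at least $\min_{x\in P_i}\|x-t'\|$. In both cases the cost is at least $\operatorname{med}(P)$. ∎

Next we divide the formula among $2h$ nodes. In a multigraph, $E_i$ denotes the set of edges at node $i$. Given sets $V_i\subseteq\{\pm1\}^{E_i}$, a *choice* selects one $v_i\in V_i$ for each $i$. An edge $e$ with endpoints $i,i'$ *agrees* if $v_i(e)=v_{i'}(e)$. Put $\gamma=\gamma_0/4$.

**Lemma 4.4 (Agreement instance).** *Let $h\le\sqrt M$. In time $2^{\mathcal O(M/h)}$ one can construct a bipartite multigraph with $h$ nodes on each side, a partition of its edges into $s\le4M/h$ perfect matchings, and nonempty sets $V_i\subseteq\{\pm1\}^{E_i}$, such that:*

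1. *In the yes case, some choice makes all $hs$ edges agree.*
2. *In the no case, every choice has at least $\gamma hs$ disagreeing edges.*

*Proof.* Distribute the clauses evenly among the left nodes. Distribute the variables among the right nodes, always using a node with the fewest occurrences so far. For each occurrence, join the node of its clause to the node of its variable.

Every degree is at most $s=\lceil3M/h\rceil+D+3$, and $hs\le4M$ for large $M$. Add dummy edges to make the multigraph $s$-regular. By Kőnig's theorem it splits into $s$ perfect matchings.

Interpret signs as truth values, and require the sign $+1$ on dummy edges. At a left node, allow the vectors whose values on the occurrences satisfy each of the node's clauses. At a right node, allow the vectors that are constant on the occurrences of each variable.

A satisfying assignment makes all edges agree. Conversely, in any choice the right nodes define an assignment, and every clause that it violates has a disagreeing occurrence. In the no case there are at least $\gamma_0M\ge\gamma hs$ such clauses. ∎

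**Lemma 4.5 (Geometric gap).** *Fix $1\le p<\infty$. There are constants $c>0$ and $h_0$ such that the following holds for $h_0\le h\le\sqrt M$. In time $2^{\mathcal O(M/h)}$ one can construct a threshold $Y>0$ and an instance with $dmn\le2^{\mathcal O(M/h)}$, such that $\operatorname{CDuT}(A,B)\le Y$ in the yes case and*
$$\operatorname{CDuT}(A,B)\ge(1+c\,h^{-1/\theta(p)})\,Y$$
*in the no case.*

*Proof sketch.* We turn each $V_i$ into a point set $P_i$ and apply Lemma 4.3. For $p\ge2$, each edge gets its own coordinate. A small move along an agreeing edge helps its two endpoints and hurts the other $2h-2$ nodes, for a net relative gain of order $h^{-1/(p-1)}$. For $p<2$, each coordinate superposes a whole matching with random signs. Agreement then increases the variance of the coordinate's sum, which is worth $h^{-1}$ for $p>1$ and $h^{-1/2}$ for $p=1$. The full proof is in Appendix B. ∎

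*Proof of Theorem 4.2.* Suppose such an algorithm exists, and write $\theta=\theta(p)\ge1$. Let $\alpha=1/(2C)$, $h=\lfloor M^\alpha\rfloor$ and $\varepsilon=\frac c2h^{-1/\theta}$. On the instance of Lemma 4.5, a $(1+\varepsilon)$-approximation distinguishes the yes and no cases. The total time is
$$2^{\mathcal O(M/h)}+2^{\mathcal O(h^{C/\theta})}\cdot2^{\mathcal O((M/h)\,h^{1-\beta/\theta})}\le2^{\mathcal O(M^{1-\alpha\beta/\theta})}.$$
Since $M\le N(\log N)^{\mathcal O(1)}$, this contradicts Hypothesis 4.1. ∎

For $p=\infty$, the best of the $mn$ translations $b-a$ is a $2$-approximation [14]. We show that this factor is optimal, using sequential repetition as in [12].

**Theorem 4.6 (The threshold in $\ell_\infty$).** *For every constant $0<\beta<1$, it is NP-hard to approximate $\operatorname{CDuT}$ in $\ell_\infty$ within a factor $2-\beta$ when $d$ is part of the input.*

*Proof.* Choose a constant $\ell$ with $(1-\gamma_0)^\ell<\beta/2$, and use one coordinate for each variable of $\Phi$. For each of the $m=M^\ell$ ordered $\ell$-tuples of clauses, let $P_i$ consist of the $\pm1$ assignments to the tuple's variables that satisfy all its clauses, extended by zeros. If some $P_i$ is empty, then $\Phi$ is unsatisfiable and we are done.

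If $\sigma$ satisfies $\Phi$, then $t=\sigma/2$ is within distance $1/2$ of every $P_i$. Hence $\operatorname{med}(P)\le m/2$.

In the no case, take any $t$, and let $\sigma$ be its sign vector, with ties broken arbitrarily. If $x\in P_i$ and $\|x-t\|_\infty<1$, then $\sigma$ equals $x$ on the support of $x$, so $\sigma$ satisfies tuple $i$. This happens for at most $(1-\gamma_0)^\ell m$ tuples. Hence $\operatorname{med}(P)>(1-\beta/2)m$. Apply Lemma 4.3. ∎

## 5 Discussion

Unless P = NP, $\operatorname{CDuT}$ in unrestricted dimension has a polynomial-time approximation scheme exactly when $p$ is finite. (The algorithms here are randomized. For fixed $\varepsilon$, Algorithm 1 becomes a deterministic polynomial-time algorithm if we try all $m^L$ samples.) Under Hypothesis 4.1, the best exponent of $n$ is $\varepsilon^{-\theta(p)}$, up to factors subpolynomial in $1/\varepsilon$. The hard instances have $\varepsilon$ tending to zero, so they do not determine the best running time for any particular constant factor. For small $d$ and $p\ne2$, the net algorithm of [14] can still be faster than Algorithm 1.

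The same classification holds for asymmetric Earth Mover's Distance under translation [6]. Inequality (1) remains true when the $b_i^*$ come from an optimal injection, and the cost is still $m$-Lipschitz in $t$. So Theorem 3.4 applies, with each candidate evaluated by minimum-cost matching. The assignment used in Lemma 4.3 is injective, so both lower bounds carry over.

It would be interesting to know whether $\sqrt2$ is the best Euclidean factor achievable in near-quadratic time.

## A Proof of Lemma 3.1

Both sides of the inequality are sums over coordinates, and the center is computed coordinatewise. We may therefore assume $d=1$. Write $\eta=\eta_p(k)$.

**The case $p=2$.** Here $\mathbb E|X-Z|^2=(1+1/k)\operatorname{Var}X\le(1+1/k)\,\mathbb E|X-t|^2$.

**The case $p>1$, $p\neq2$.** We first prove a deterministic statement. Let $u_0,\dots,u_k$ be real numbers with center $0$, and let $\tau_i$ be the center of these numbers with $u_i$ deleted. We claim that
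$$\|\tau\|_p\le\eta\|u\|_p.\tag{4}$$

Put $\phi(v)=|v|^{p-1}\operatorname{sgn}v$. The optimality conditions are $\sum_j\phi(u_j)=0$ and $\sum_{j\ne i}\phi(u_j-\tau_i)=0$. Since $\phi$ is increasing, all the differences $\phi(u_j)-\phi(u_j-\tau_i)$ have the same sign. Subtracting the two conditions gives
$$\sum_{j\ne i}|\phi(u_j)-\phi(u_j-\tau_i)|=|u_i|^{p-1}.\tag{5}$$
Each summand is the integral of $(p-1)|v|^{p-2}$ over an interval of length $|\tau_i|$.

For $p>2$, this integral is smallest when the interval is centered at $0$, where it equals $2(|\tau_i|/2)^{p-1}$. Hence (5) gives $|\tau_i|\le2k^{-1/(p-1)}|u_i|$, and (4) follows.

For $1<p<2$, we may assume $u\ne0$. Define $H$ by $H^p=\frac2{k+1}\|u\|_p^p$. At most $k/2$ indices have $|u_j|>H$, so at least $k/2$ indices $j\ne i$ have $|u_j|\le H$. Each of these contributes at least $(p-1)|\tau_i|(H+|\tau_i|)^{p-2}$ to (5). With $\lambda=2/((p-1)k)\le1/2$, we obtain
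$$|\tau_i|\le\lambda|u_i|^{p-1}(H+|\tau_i|)^{2-p}\le\lambda(|u_i|+H+|\tau_i|).$$
Thus $|\tau_i|\le2\lambda(|u_i|+H)$. Minkowski's inequality gives $\|\tau\|_p\le2\lambda(1+2^{1/p})\|u\|_p\le6\lambda\|u\|_p$, which is (4).

Now put $X_0=X$. Let $G$ be the center of $X_0,\dots,X_k$, and let $G_i$ be their center with $X_i$ deleted, so that $G_0=Z$. Apply (4) to $u_i=X_i-G$. By Minkowski's inequality and the optimality of $G$,
$$\sum_i|X_i-G_i|^p\le(1+\eta)^p\sum_i|X_i-G|^p\le(1+\eta)^p\sum_i|X_i-t|^p.$$
By symmetry, every term on the left has expectation $\mathbb E|X-Z|^p$. Taking expectations proves the lemma in this case.

**The case $p=1$.** The distance between two real numbers is the measure of the set of thresholds $\zeta$ that separate them. Fix $\zeta$, and let $\nu=\min\{\Pr[X>\zeta],\Pr[X\le\zeta]\}$. Then $\zeta$ separates $X$ from the constant $t$ with probability at least $\nu$.

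The median $Z$ falls on the less likely side of $\zeta$ with probability $\mu=\Pr[\operatorname{Bin}(k,\nu)>k/2]$. So $\zeta$ separates $X$ from $Z$ with probability $\nu+(1-2\nu)\mu$. It suffices to show $(1-2\nu)\mu\le8\nu/\sqrt k$ and integrate over $\zeta$.

This is clear for $\nu\in\{0,1/2\}$. Otherwise, put $g=1/2-\nu$ and $\sigma^2=\nu(1-\nu)/k$. Cantelli's inequality (see [18]) gives
$$(1-2\nu)\mu\le\frac{2g\sigma^2}{\sigma^2+g^2}\le\min\Big\{\sigma,\frac{2\sigma^2}g\Big\}.$$
If $\nu\ge1/4$, then $\sigma\le2\nu/\sqrt k$. If $\nu<1/4$, then $2\sigma^2/g\le8\nu/k$. ∎

## B Proof of Lemma 4.5

Start from the instance of Lemma 4.4. We encode each $v\in V_i$ as a point $z_i(v)$, and let $P_i$ be the set of these points. Then $\operatorname{med}(P)$ is the minimum of $\sum_i\|z_i-t\|$ over all choices and all $t$, where $z_i=z_i(v_i)$.

In each construction, $m=2h$, $n\le2h\,2^s$ and $d\le s2^h+1$. Since $s\le4M/h$ and $h\le M/h$, the size and the construction time are $2^{\mathcal O(M/h)}$. The threshold $Y$ is the upper bound obtained in the yes case.

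For $p>1$ we use the following consequence of Hölder's inequality. If $\sum_iy_i=0$ and $\|y_i\|_q\le Q$ for all $i$, then for every $t$,
$$\sum_i\|z_i-t\|_p\ge\frac1Q\sum_i\langle y_i,z_i-t\rangle=\frac1Q\sum_i\langle y_i,z_i\rangle.\tag{6}$$

### B.1 The case $p\ge2$

Use one coordinate for each edge, and let $z_i(v)$ be $v$ extended by zeros. Assume $h\ge2/\gamma$, and put
$$\kappa=(h-1)^{-1/(p-1)}=(h-1)^{1-q}\le1.$$

*Yes case.* Take a choice in which all edges agree. Let $\sigma$ be the vector of common signs, and let $t=\kappa\sigma/(1+\kappa)$. Since $(h-1)\kappa^{p-1}=1$,
$$\|z_i-t\|^p=\frac{s+(h-1)s\kappa^p}{(1+\kappa)^p}=s(1+\kappa)^{1-p}.$$
Hence $\operatorname{med}(P)\le2hs^{1/p}(1+\kappa)^{-1/q}$.

*No case.* Fix any choice. Let $\bar v_e\in\{0,\pm1\}$ be the average of the two signs on edge $e$. Define
$$y_i(e)=\begin{cases}v_i(e),&e\in E_i,\\-\bar v_e/(h-1),&e\notin E_i.\end{cases}$$
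Then $\sum_iy_i=0$ and $\langle y_i,z_i\rangle=s$.

Of the $(h-1)s$ edges outside $E_i$, at least $\gamma hs-s\ge\gamma hs/2$ disagree. Therefore
$$\|y_i\|_q^q\le s+(1-\gamma/2)(h-1)s\,(h-1)^{-q}=s\,(1+(1-\gamma/2)\kappa).$$
By (6), $\operatorname{med}(P)\ge2hs^{1/p}(1+(1-\gamma/2)\kappa)^{-1/q}$.

The ratio of the two bounds is at least $(1+\gamma\kappa/4)^{1/q}=1+\Omega(h^{-1/(p-1)})$.

### B.2 The case $1\le p<2$

Let $F_1,\dots,F_s$ be the perfect matchings. Use one coordinate for each pair $(j,\xi)$ with $j\in[s]$ and $\xi\in\{\pm1\}^{F_j}$. In that coordinate, $z_i(v)$ has the value $\xi_e\,v(e)$, where $e=e(i)$ is the edge of $F_j$ at node $i$.

We regard vectors as random variables of a uniformly random coordinate, and write norms and inner products as expectations. This rescales all costs by the same factor.

Fix a choice, and put $u_e=\xi_e\bar v_e$ for $e\in F_j$. Given $j$, the variables $u_e$ are independent. Each is a uniform sign if $e$ agrees, and is zero otherwise. Also
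$$\sum_iz_i=2\sum_{e\in F_j}u_e.$$
Let $g_j$ be the number of agreeing edges in $F_j$. In the yes case, some choice has $g_j=h$ for all $j$. In the no case, every choice has $\mathbb E_j\,g_j\le(1-\gamma)h$.

**Suppose $p=1$.** In each coordinate, the least total distance from a real number to the $2h$ signs $z_i$ is $2h-|\sum_iz_i|$. The optimal cost for the choice is therefore $2h-2\,\mathbb E|\sum_eu_e|$.

By Stirling's formula (see [13]), a sum of $g$ independent uniform signs has expected absolute value $\sqrt{2g/\pi}+\mathcal O(1)$. The yes case thus has
$$\operatorname{med}(P)\le2h-2\sqrt{2h/\pi}+\mathcal O(1).$$
By concavity of the square root, the no case has
$$\operatorname{med}(P)\ge2h-2\sqrt{2(1-\gamma)h/\pi}-\mathcal O(1).$$
For large $h$, the ratio is $1+\Omega(h^{-1/2})$.

**Suppose $1<p<2$.** We use two elementary facts. First, for fixed $a>1$ and $w$ in a fixed bounded interval,
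$$|1+w|^a=1+aw+\tfrac{a(a-1)}2w^2+\mathcal O(|w|^3).\tag{7}$$
Second, a sum of at most $h$ independent uniform signs has fourth moment at most $3h^2$, and hence third absolute moment $\mathcal O(h^{3/2})$.

*Yes case.* Take a choice in which all edges agree. Put $\bar u=\frac1h\sum_{e\in F_j}u_e$ and $t=(q-1)\bar u$. Since $z_i=u_{e(i)}$, we have $\mathbb E[z_i\bar u]=\mathbb E[\bar u^2]=1/h$. By (7) and the identity $(p-1)(q-1)=1$,
$$\|z_i-t\|_p^p=\mathbb E|1-(q-1)z_i\bar u|^p=1-\frac{p(q-1)}{2h}+\mathcal O(h^{-3/2}).$$
Hence
$$\frac{\operatorname{med}(P)}{2h}\le1-\frac{q-1}{2h}+\mathcal O(h^{-3/2}).$$

*No case.* Fix any choice, and put
$$f_i=\frac1{h-1}\sum_{e\in F_j\setminus\{e(i)\}}u_e,\qquad y_i=z_i-f_i.$$
Then $\sum_if_i=2\sum_eu_e=\sum_iz_i$, so $\sum_iy_i=0$.

Given $j$, the sign $z_i$ is uniform and independent of $f_i$. Thus $\mathbb E[z_if_i]=0$ and $\langle y_i,z_i\rangle=1$. Moreover, $\mathbb E[f_i^2]\le(1-\gamma)h/(h-1)^2$. By (7),
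$$\|y_i\|_q^q=\mathbb E|1-z_if_i|^q\le1+\frac{(1-\gamma)q(q-1)}{2h}+\mathcal O(h^{-3/2}).$$
Now (6) gives
$$\frac{\operatorname{med}(P)}{2h}\ge1-\frac{(1-\gamma)(q-1)}{2h}-\mathcal O(h^{-3/2}).$$
For large $h$, the ratio of the two bounds is $1+\Omega(h^{-1})$.

For every $p$, the gap is therefore $1+\Omega(h^{-1/\theta(p)})$. Lemma 4.3 transfers it to $\operatorname{CDuT}$. ∎
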